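# A Short Proof of the Generalization Guarantee for Neural Activation Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural activation search trains a network for each mixture of $h$ candidate activations and selects a mixture on validation data. Oymak, Li and Soltanolkotabi showed that, for wide shallow networks, the selected model attains the best kernel generalization bound in the search space, although every candidate fits the training data. This note provides the following.

- A short, self-contained proof of their theorem. One induction compares each trained network directly with a member of a finite list of kernel interpolants, and a union bound over the list finishes the argument.
- Slightly stronger conclusions. The required width falls from $\varepsilon^{-4}\kappa^8h\log n$ to $\varepsilon^{-4}\kappa^6\log n$, where $\kappa$ measures the conditioning of the kernels, and the training error is exactly zero.
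- An example showing that the validation loss must be bounded, as the original proof assumes, together with a guarantee that remains valid for the unbounded hinge loss.

## 1 Introduction

An overparameterized network can fit its training set with almost any architecture, so architectures have to be compared on held-out data. Oymak, Li and Soltanolkotabi [13] analyzed this procedure for continuous search spaces. With $n$ training samples, $m$ validation samples and $h$ hyperparameters, their standing regime, which we also adopt, is

$$\boxed{n\ \ge\ m\ \ge\ h.}\tag{1.1}$$

Their central result [13, Theorem 3, stated precisely in Appendix J] is an end-to-end bound for choosing the activation of a shallow network trained by gradient descent. Its proof passes from the network to its linearization, then to a random-feature interpolant, and finally to the neural tangent kernel (NTK). It controls the Jacobians by the matrix Hoeffding, matrix Chernoff and Talagrand comparison inequalities, and imports two theorems on gradient descent from [8, 14]. It also proves that the interpolant is Lipschitz in the hyperparameters, in order to apply a general theory of uniform convergence. This suggests a question.

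> *Can the trained networks be reduced to finitely many kernel predictors in one step?*

They can. Gradient descent changes the network's outputs through a kernel that varies over time. Finite width, movement of the weights, and rounding of the activation to a grid each perturb the *entries* of that kernel, so one estimate handles all three. The note is arranged as follows.

- **Activation search (Section 3).** We state the theorem and outline the proof, which is given in full in Appendix B. Its only external tools are Hoeffding's inequality, Gaussian concentration, and the textbook Rademacher bound for linear predictors.
- **The validation loss (Section 4).** We examine what happens without a bound on the loss. The proof of the main theorem does not use this section.

## 2 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letter $C$ denotes an absolute constant, and $\lesssim,\gtrsim$ hide such constants.

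Let $\mathcal D$ be a distribution of pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|=1$ and $y\in\{-1,1\}$. The training set $\mathcal T=\{(x_i,y_i)\}_{i=1}^n$ and the validation set $\mathcal V=\{(\tilde x_i,\tilde y_i)\}_{i=1}^m$ are independent i.i.d. samples from $\mathcal D$, with $n\ge2$. The matrix $X$ has rows $x_i^\top$. We set $\mathbf y=(y_i)_{i\le n}$ and $f(X)=(f(x_i))_{i\le n}$.

The classification error is $\mathcal L^{0-1}(f)=\mathbb P(yf(x)\le0)$. The population, training and validation averages of a loss $\ell(y,f(x))$ are $\mathcal L(f)$, $\widehat{\mathcal L}_{\mathcal T}(f)$ and $\widehat{\mathcal L}_{\mathcal V}(f)$. Unless stated otherwise, $\ell$ is the hinge loss capped at a constant $b\ge1$:

$$\ell(y,u)=\min\{b,\,(1-yu)_+\}.$$

For $b=2$ this is the hinge loss of the output clipped to $[-1,1]$. We use only that $\ell$ takes values in $[0,b]$, is 1-Lipschitz in $u$, dominates the 0-1 loss, and vanishes at $u=y$.

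The candidate activations $\sigma_1,\dots,\sigma_h$ satisfy $|\sigma_a'|,|\sigma_a''|\le B$. The search space $\Delta$ is any nonempty subset of the unit $\ell_1$ ball of $\mathbb R^h$. For $\alpha\in\Delta$, put $\sigma_\alpha=\sum_a\alpha_a\sigma_a$ and

$$f_\alpha(x;W)=\sum_{j=1}^k v_j\,\sigma_\alpha(w_j^\top x).$$

Here $w_j^\top$ are the rows of $W\in\mathbb R^{k\times d}$. Half of the fixed weights $v_j$ equal $\sqrt{c_0/k}$ and the other half equal $-\sqrt{c_0/k}$.

> **The search procedure.** Draw one matrix $W_0$ with i.i.d. $\mathcal N(0,1)$ entries. For each $\alpha\in\Delta$, start at $W_0$ and take $T$ gradient steps on $\frac12\|\mathbf y-f_\alpha(X;W)\|^2$ with step size $\eta=1/(2c_0B^2\|X\|^2)$. Call the resulting network $f_\alpha^{\mathcal T}$. Return any $\hat\alpha\in\Delta$ with
> $$\widehat{\mathcal L}_{\mathcal V}(f^{\mathcal T}_{\hat\alpha})\le\inf_{\alpha\in\Delta}\widehat{\mathcal L}_{\mathcal V}(f^{\mathcal T}_\alpha)+\delta.\tag{TVO}$$

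## 3 Generalization for Activation Search

**Definition 1 (NTK and its interpolant).** With $w\sim\mathcal N(0,I_d)$, let

$$K_\alpha(x,x')=x^\top x'\;\mathbb E\big[\sigma_\alpha'(w^\top x)\,\sigma_\alpha'(w^\top x')\big].$$

Let $\mathbf K_\alpha$ be its Gram matrix on the training inputs, and let $K_\alpha(x,X)$ be the row vector $(K_\alpha(x,x_i))_{i\le n}$. When $\mathbf K_\alpha$ is invertible, define

$$g_\alpha(x)=K_\alpha(x,X)\,\mathbf K_\alpha^{-1}\mathbf y,\qquad R_\alpha=B\sqrt{\mathbf y^\top\mathbf K_\alpha^{-1}\mathbf y}.$$

Fix $0<\lambda\le B^2$ and set $\kappa=B^2n/\lambda\ge n$. Our $\mathbf K_\alpha$ and $\lambda$ are the normalized quantities $\bar{\mathbf K}_\alpha$ and $\bar\lambda_0$ of [13].

**Assumption 1.** The training inputs satisfy $\mathbf K_\alpha\succeq\lambda I$ for every $\alpha\in\Delta$.

**Theorem 1 (Activation search).** *Let $0<\varepsilon<1$ and $t>0$, and suppose that*

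$$B^2c_0\le\frac{\varepsilon^2}{90^2\,\kappa\log n},\qquad k\ge\frac{1600^2\,\kappa^5}{\varepsilon^2B^2c_0},\qquad T\ge4\kappa\log\frac{40\sqrt\kappa}{\varepsilon}.\tag{3.1}$$

*There is an event of probability at least $1-e^{-t}-2n^{-3}$ over $(W_0,\mathcal T,\mathcal V)$ on which Assumption 1 implies the following. Every network $f_\alpha^{\mathcal T}$, $\alpha\in\Delta$, classifies all of $\mathcal T$ correctly, and*

$$\mathcal L^{0-1}(f^{\mathcal T}_{\hat\alpha})\le\inf_{\alpha\in\Delta}2B\sqrt{\frac{\mathbf y^\top\mathbf K_\alpha^{-1}\mathbf y}{n}}+Cb\sqrt{\frac{h\log\kappa+t}{m}}+\varepsilon+\delta.\tag{3.2}$$

To recover the theorem of [13], take the output scale used there, $B^2c_0=\varepsilon^2/\big(900\,\kappa(1+3\sqrt{\log n})^2\big)$. It satisfies the first condition of (3.1). The leading term of the bound is identical, and the other parameters compare as follows.

| | [13, Appendix J] | Theorem 1 |
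|---|---|---|
| Width, up to a constant | $\varepsilon^{-4}\kappa^8h\log n$ | $\varepsilon^{-4}\kappa^6\log n$ |
| Iterations, up to a constant | $\kappa\log(\sqrt\kappa/\varepsilon)$ | the same |
| Validation complexity | $h\log M$, with $M\ge\kappa^2$ | $h\log\kappa$ |
| Failure probability | $4(e^{-t}+n^{-3}+e^{-10h})$ | $e^{-t}+2n^{-3}$ |
| Training error | at most $\varepsilon$ | $0$ |

The proof has three parts.

1. The initial output is linear in $\alpha$ and the initial kernel is quadratic in $\alpha$. Scalar concentration for pairs of candidate activations therefore controls all of $\Delta$ at once (Lemma 1).
2. If $\beta$ is near $\alpha$, each gradient step on $f_\alpha$ adds a combination of the functions $K_\beta(\cdot,x_i)$, up to a small error. Such a combination is determined by its values on the training inputs, so $f_\alpha^{\mathcal T}$ is close to $g_\beta$ (Lemma 2).
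3. Letting $\beta$ range over a finite net reduces (TVO) to selection from a finite list of interpolants (Section B.3).

## 4 The Role of the Bounded Loss

The description of the algorithm in [13, Section 4.2] names the hinge loss without a cap. The proof there goes through the Shallow NAS Master Theorem [13, Appendix H], which assumes that the loss is bounded by a constant. Theorem 1 uses the same hypothesis, and it cannot be removed.

**Proposition 1 (The cap is necessary).** *Let $\ell(y,u)=(1-yu)_+$. For all large $m$ there is an instance with*

$$n=m^{10},\quad d=n^6+1,\quad h=\lceil\log n\rceil,\quad B=1,\quad\lambda=\tfrac14,\quad\varepsilon=\delta=\tfrac1{10},$$

*in which Assumption 1 fails with probability at most $2n^{-4}$ and the following is true. For any $c_0,k,T$ obeying (3.1), with probability at least $1/(4n)$, Assumption 1 holds and*

$$\min_{\alpha\in\Delta}\frac{R_\alpha}{\sqrt n}\le\frac1m,\qquad\mathcal L^{0-1}(f^{\mathcal T}_{\hat\alpha})\ge\frac12 .$$

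With $t=2\log n$, the uncapped reading of [13, Theorem 3] would give error at most $1/5+o(1)$ outside an event of probability $O(n^{-2})$. Proposition 1 rules this out, even if further logarithmic factors are allowed. The reason is that one validation point can contribute a loss of order $R_\alpha$. The next result accounts for this effect.

**Proposition 2 (Uncapped hinge loss).** *For $\ell(y,u)=(1-yu)_+$, Theorem 1 holds with (3.2) replaced by*

$$\mathcal L^{0-1}(f^{\mathcal T}_{\hat\alpha})\le\inf_{\alpha\in\Delta}\left\{\frac{2R_\alpha}{\sqrt n}+C\sqrt{\frac{R_\alpha(h\log\kappa+t)}{m}}\right\}+\frac{3\varepsilon}4+\delta .$$

Only mixtures with $R_\alpha\le\sqrt n$ give a nontrivial bound. Hence (3.2) itself, with $b=1$ on its right side, holds for the uncapped loss once $m\gtrsim\varepsilon^{-2}\sqrt n\,(h\log\kappa+t)$.

## 5 Related Works

**Architecture search and hyperparameter tuning.** The problem, the form of the bound, and the use of a net of the search space are due to [13]. We know of no other proof of that theorem. Zhu et al. [17] bound NTK eigenvalues and generalization error for searches over activations and skip connections. Balcan, Nguyen and Sharma [3] study tuning across a distribution of tasks. Shen, Lin and Wang [15] obtain an oracle inequality for continuous tuning from the Lipschitz dependence of a strongly convex lower-level problem.

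**Wide networks and kernels.** The NTK was introduced in [9]. Entrywise concentration of the Gram matrix, and the induction that couples residual decay with small weight movement, follow Du et al. [7]. Lee et al. [11] use the mean value theorem to treat discrete steps.

The closest precedent for Lemma 2 is due to Arora et al. [2, Lemma F.1]. They convert perturbations of kernel values into a perturbation of the prediction, for one architecture under gradient flow. Zhou et al. [16] give a related discrete-time comparison through a linearized network, with an error that grows with the training horizon. Our contribution is to run such a comparison against the kernel of a *different, rounded* activation, inside the convergence induction. This removes both the intermediate models and the Lipschitz analysis of the learning algorithm.

**Statistical learning.** Bounds in terms of $\sqrt{\mathbf y^\top\mathbf K^{-1}\mathbf y/n}$, obtained from Rademacher complexity [5] and a union bound over radii, appear in Arora et al. [1]. The rescaling step in Proposition 2 is the usual localization argument of [4].

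## 6 Conclusion and Future Directions

The guarantee for shallow activation search follows from scalar concentration, one induction, and a finite union bound. Two questions remain. Lemma 1 uses linearity in $\alpha$, so deep networks would need a replacement for it. For the uncapped hinge loss, Propositions 1 and 2 leave open the exact validation size at which (3.2) becomes true.

## Organization of the Appendix

1. Appendix A states the standard inequalities used for Theorem 1.
2. Appendix B proves Theorem 1.
3. Appendix C proves the two supplementary propositions of Section 4.

## A Standard Concentration Results

**Fact 1 (Hoeffding [6, Theorem 2.8]).** An average of $N$ independent variables, each in an interval of length $b$, exceeds its mean by more than $u$ with probability at most $e^{-2Nu^2/b^2}$. The same holds for the lower tail.

**Fact 2 (Gaussian concentration [6, Theorem 5.6]).** An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$.

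**Fact 3 (Linear predictors [5, 10]; see [12, Theorems 3.3 and 6.12, Lemma 5.7]).** Let $\phi$ map into the unit ball of a Hilbert space, let $\mathcal F=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le R\}$, and let $\ell(y,\cdot)$ be 1-Lipschitz. With independent uniform signs $\varsigma_i$, the Rademacher complexity of the loss class satisfies

$$\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_{i=1}^n\varsigma_i\,\ell(y_i,g(x_i))\le\frac R{\sqrt n}.$$

If $\ell$ takes values in $[0,b]$, then with probability at least $1-e^{-s}$ every $g\in\mathcal F$ satisfies

$$\mathcal L(g)\le\widehat{\mathcal L}_{\mathcal T}(g)+\frac{2R}{\sqrt n}+b\sqrt{\frac s{2n}}.$$

## B Proof of Theorem 1

Replacing $(\sigma_a,c_0,\lambda)$ by $(\sigma_a/B,\,B^2c_0,\,\lambda/B^2)$ leaves the networks, $\eta$, $\kappa$ and $R_\alpha$ unchanged. We therefore take $B=1$. Set

$$\zeta=\frac{\varepsilon}{400\,\kappa^{3/2}},\qquad\text{so that the width condition reads}\qquad\frac{4\kappa}{\sqrt{c_0k}}\le\zeta.\tag{B.1}$$

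For $\alpha,\beta\in\Delta$ we have $|\sigma_\alpha'|,|\sigma_\alpha''|\le1$ and $|\sigma'_\alpha-\sigma'_\beta|\le\|\alpha-\beta\|_1$. With $D=\operatorname{diag}(\sigma_\alpha'(Xw))$, it follows that

$$|K_\alpha(x,x')-K_\beta(x,x')|\le2\|\alpha-\beta\|_1,\qquad\mathbf K_\alpha=\mathbb E[DXX^\top D]\preceq\|X\|^2I\preceq nI.\tag{B.2}$$

Let $\phi_\alpha(x)$ be the function $w\mapsto\sigma_\alpha'(w^\top x)\,x$, viewed in $L^2$ of the Gaussian measure. Then $\|\phi_\alpha(x)\|\le1$ and $K_\alpha(x,x')=\langle\phi_\alpha(x),\phi_\alpha(x')\rangle$. The interpolant is $g_\alpha=\langle\theta,\phi_\alpha(\cdot)\rangle$, where $\theta=\sum_i(\mathbf K_\alpha^{-1}\mathbf y)_i\,\phi_\alpha(x_i)$ has norm $R_\alpha$. Under Assumption 1, $1\le R_\alpha\le\sqrt\kappa$.

### B.1 Initialization

Define the kernel at initialization by

$$\widehat K_\alpha(x,x')=\frac{x^\top x'}k\sum_{j=1}^k\sigma_\alpha'(w_{0,j}^\top x)\,\sigma_\alpha'(w_{0,j}^\top x').$$

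Call a unit vector $x$ *typical* if, for all $\alpha\in\Delta$ and $i\le n$,

$$|f_\alpha(x;W_0)|\le\frac{\varepsilon}{20\sqrt\kappa}\qquad\text{and}\qquad|\widehat K_\alpha(x,x_i)-K_\alpha(x,x_i)|\le\zeta .$$

**Lemma 1.** *Fix $\mathcal T$ and $\mathcal V$. With probability at least $1-2n^{-3}$ over $W_0$, all training and validation inputs are typical, and the atypical inputs have $\mathcal D$-measure at most $1/n$.*

**Proof.** Fix $x$. For each $a\le h$, the sum $\sum_jv_j\sigma_a(w_{0,j}^\top x)$ is $\sqrt{c_0}$-Lipschitz in $W_0$. It has mean zero because $\sum_jv_j=0$. By Fact 2 and (3.1), its absolute value exceeds $\varepsilon/(20\sqrt\kappa)$ with probability at most $2n^{-10}$.

For each $a,a'\le h$ and $i\le n$, Fact 1 shows that

$$\frac1k\sum_j\sigma_a'(w_{0,j}^\top x)\,\sigma_{a'}'(w_{0,j}^\top x_i)$$

differs from its mean by more than $\zeta$ with probability at most $2e^{-k\zeta^2/2}\le2e^{-8\kappa^2/c_0}\le2n^{-10}$.

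Suppose none of these $h+h^2n\le2n^3$ deviations occurs. Summing with weights $\alpha_a$ and $\alpha_a\alpha_{a'}$ shows that $x$ is typical, since each family of weights has absolute sum at most 1. So each fixed $x$ is atypical with probability at most $p=4n^{-7}$.

By Fubini's theorem and Markov's inequality, the atypical set has measure above $1/n$ with probability at most $np$. Including the sample points, the total failure probability is at most $(2n+m)p\le12n^{-6}\le2n^{-3}$. ∎

### B.2 Gradient descent

**Lemma 2.** *Suppose that Assumption 1 holds and the training inputs are typical. If $\alpha,\beta\in\Delta$ and $\|\alpha-\beta\|_1\le\zeta$, then*

$$|f_\alpha^{\mathcal T}(x)-g_\beta(x)|\le\varepsilon/4\qquad\text{for every typical }x.$$

**Proof.** Write $F_\tau=f_\alpha(\cdot\,;W_\tau)$, $r_\tau=\mathbf y-F_\tau(X)$ and $\gamma=\eta c_0=1/(2\|X\|^2)$. A gradient step is

$$w_{\tau+1,j}-w_{\tau,j}=\eta v_j\sum_ir_{\tau,i}\,\sigma_\alpha'(w_{\tau,j}^\top x_i)\,x_i.\tag{B.3}$$

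**Step 1: Each update follows the kernel $K_\beta$.** We prove by induction that

$$\|r_\tau\|\le2\sqrt n\,(1-\gamma\lambda/2)^\tau.\tag{B.4}$$

Typicality gives the case $\tau=0$. Assume (B.4) up to time $\tau$. Summing the geometric series gives

$$\gamma\sum_{\tau'\le\tau}\|r_{\tau'}\|_1\le\frac{4n}\lambda=4\kappa.\tag{B.5}$$

By (B.3) and (B.1), every row of $W_\tau$ and $W_{\tau+1}$ is then within $4\kappa/\sqrt{c_0k}\le\zeta$ of its initial value.

Let $x$ be typical. The mean value theorem gives a matrix $\bar W$ on the segment from $W_\tau$ to $W_{\tau+1}$ such that

$$F_{\tau+1}(x)-F_\tau(x)=\gamma\sum_ir_{\tau,i}\left[\frac{x^\top x_i}{k}\sum_j\sigma_\alpha'(\bar w_j^\top x)\,\sigma_\alpha'(w_{\tau,j}^\top x_i)\right].$$

The bracket is within $2\zeta$ of $\widehat K_\alpha(x,x_i)$, because the rows have moved by at most $\zeta$. Passing to $K_\alpha(x,x_i)$ costs $\zeta$ by typicality, and passing to $K_\beta(x,x_i)$ costs $2\zeta$ by (B.2). Hence

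$$F_{\tau+1}(x)-F_\tau(x)=\gamma K_\beta(x,X)\,r_\tau+\xi_\tau(x),\qquad|\xi_\tau(x)|\le5\gamma\zeta\|r_\tau\|_1.\tag{B.6}$$

On the training inputs this says $r_{\tau+1}=(I-\gamma\mathbf K_\beta)r_\tau-\xi_\tau(X)$. Since $\gamma\lambda I\preceq\gamma\mathbf K_\beta\preceq I$ and $5n\zeta\le\lambda/2$,

$$\|r_{\tau+1}\|\le(1-\gamma\lambda+5\gamma n\zeta)\|r_\tau\|\le(1-\gamma\lambda/2)\|r_\tau\|.$$

This closes the induction, so (B.4)–(B.6) hold for all $\tau$.

**Step 2: The training values determine the prediction.** Put $u=\gamma\sum_{\tau<T}r_\tau$. Summing (B.6) and using (B.5), we get for every typical $x$

$$F_T(x)=K_\beta(x,X)\,u+E(x),\qquad|E(x)|\le|F_0(x)|+20\kappa\zeta\le\frac{\varepsilon}{10\sqrt\kappa}.$$

In particular, $\mathbf y-r_T=\mathbf K_\beta u+E(X)$. Solving for $u$ and substituting gives

$$F_T(x)-g_\beta(x)=E(x)-q^\top\big(E(X)+r_T\big),\qquad q=\mathbf K_\beta^{-1}K_\beta(x,X)^\top.$$

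The vector $\sum_iq_i\phi_\beta(x_i)$ is the orthogonal projection of $\phi_\beta(x)$ onto the span of the training features. Therefore $\lambda\|q\|^2\le q^\top\mathbf K_\beta q\le1$. Using (B.4), $\gamma\lambda/2\ge1/(4\kappa)$ and (3.1), we conclude that

$$|F_T(x)-g_\beta(x)|\le\frac\varepsilon{10}+\frac\varepsilon{10}+2\sqrt\kappa\,e^{-T/(4\kappa)}\le\frac\varepsilon4.\qquad∎$$

### B.3 Finalizing the proof

We may assume $\varepsilon\ge n^{-1/2}$. Indeed, (3.1) remains true when $\varepsilon$ increases, and the second term of (3.2) absorbs an extra $n^{-1/2}$.

**Step 1: A union bound over a finite list.** Let $\mathcal C\subseteq\Delta$ be an $\ell_1$ net of $\Delta$ of radius $1/(400\kappa^2)\le\zeta$, chosen independently of the data. The volume bound allows $|\mathcal C|\le(1200\kappa^2)^h$. Set

$$s=t+\log\big((\kappa+2)|\mathcal C|\big)\lesssim h\log\kappa+t,\qquad\omega=b\sqrt{\frac s{2m}}.$$

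For each $\beta\in\mathcal C$, apply Fact 3 to $\phi_\beta$ with each integer radius $1\le R\le\kappa$. Conditionally on $\mathcal T$, also apply both tails of Fact 1 to the validation losses of $g_\beta$, whenever $g_\beta$ is defined. With probability at least $1-e^{-t}-2n^{-3}$, all these bounds and the conclusion of Lemma 1 hold.

Work on this event and suppose Assumption 1. We have $\widehat{\mathcal L}_{\mathcal T}(g_\beta)=0$, $\lceil R_\beta\rceil\le\lceil\sqrt\kappa\,\rceil\le\kappa$ and $m\le n$. Thus every $\beta\in\mathcal C$ satisfies

$$\mathcal L(g_\beta)\le\frac{2\lceil R_\beta\rceil}{\sqrt n}+\omega,\qquad|\mathcal L(g_\beta)-\widehat{\mathcal L}_{\mathcal V}(g_\beta)|\le\omega.\tag{B.7}$$

**Step 2: Comparing $\hat\alpha$ with an arbitrary $\alpha\in\Delta$.** Choose $\beta,\hat\beta\in\mathcal C$ within $\zeta$ of $\alpha,\hat\alpha$ respectively. Lemma 2 gives $|f_\alpha^{\mathcal T}(x_i)-y_i|\le\varepsilon/4<1$, so $f_\alpha^{\mathcal T}$ makes no training errors.

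By (B.2), $\mathbf K_\alpha\preceq\mathbf K_\beta+2n\zeta I\preceq(1+2\kappa\zeta)\mathbf K_\beta$. Taking inverses yields

$$R_\beta\le(1+\kappa\zeta)R_\alpha\le R_\alpha+1.\tag{B.8}$$

The loss is 1-Lipschitz and dominates the 0-1 loss. Apply Lemma 2 first to a fresh input, and then to the validation inputs on both sides of (TVO). This gives

$$\mathcal L^{0-1}(f^{\mathcal T}_{\hat\alpha})\le\mathcal L(g_{\hat\beta})+\frac\varepsilon4+\frac1n,\qquad\widehat{\mathcal L}_{\mathcal V}(g_{\hat\beta})\le\widehat{\mathcal L}_{\mathcal V}(g_\beta)+\frac\varepsilon2+\delta.\tag{B.9}$$

Combining (B.7)–(B.9),

$$\mathcal L^{0-1}(f^{\mathcal T}_{\hat\alpha})\le\frac{2R_\alpha}{\sqrt n}+3\omega+\frac4{\sqrt n}+\frac1n+\frac{3\varepsilon}4+\delta.$$

Taking the infimum over $\alpha$ proves (3.2). ∎

**Remark.** The parameters $\lambda,c_0,k,T$ may also be chosen after seeing $\mathcal T$. Lemmas 1 and 2 already hold for fixed samples. Run Step 1 with each integer $j\ge2$ in place of $\kappa$ and with $t+2\log j$ in place of $t$, and then use $j=\lceil\kappa\rceil$.

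## C Proofs for the Uncapped Hinge Loss

In this appendix $\ell(y,u)=(1-yu)_+$ and, as before, $B=1$. Lemmas 1 and 2 do not involve $\ell$, so they still apply.

### C.1 Proof of Proposition 1

**The instance.** Let $\sigma_1(u)=u$ and $\sigma_2(u)=\dots=\sigma_h(u)=\cos u$. Let $\Delta$ consist of the first two coordinate vectors, which we label 1 and 2. With $\rho=x^\top x'$, the kernels are

$$K_1(x,x')=\rho,\qquad K_2(x,x')=e^{-1}\rho\sinh\rho\in[0,\rho^2].$$

Put $\mu=m^{-4}$, and let $e_0,\dots,e_{n^6}$ be an orthonormal basis of $\mathbb R^d$. Draw three independent variables: a uniform sign $y$, a uniform index $J\in\{1,\dots,n^6\}$, and a number $z$ that equals $-1/2$ with probability $1/n$ and $\mu$ otherwise. Set

$$x=y\big(z\,e_0+\sqrt{1-z^2}\,e_J\big).$$

The distribution is invariant under $(x,y)\mapsto(-x,-y)$, and every cosine network is even in $x$. Hence $\mathcal L^{0-1}(f_2^{\mathcal T})\ge1/2$.

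With probability at least $1-2n^{-4}$, the $n+m$ sampled indices $J$ are distinct. In that case $\mathbf K_1=XX^\top\succeq\frac34I$. The identity in (B.2) then gives $\mathbf K_2\succeq\frac34\mathbb E[D^2]=\frac38(1-e^{-2})I\succeq\frac14I$, so Assumption 1 holds.

**The bad event.** Suppose that the indices are distinct, every training point has $z=\mu$, the first validation point has $z=-1/2$, and the conclusion of Lemma 1 holds. This event has probability $(1+o(1))/(en)$, which exceeds $1/(4n)$ for large $m$.

On this event $\mathbf K_1=(1-\mu^2)I+\mu^2\mathbf y\mathbf y^\top$, so $\mathbf K_1^{-1}\mathbf y=\mathbf y/(1-\mu^2+n\mu^2)$. Since $n\mu^2=m^2\ge1$,

$$\frac{R_1}{\sqrt n}\le\frac1m,\qquad\tilde y_1g_1(\tilde x_1)=-\frac{n\mu/2}{1-\mu^2+n\mu^2}\le-\frac{m^4}4.$$

Thus $\widehat{\mathcal L}_{\mathcal V}(g_1)\ge m^3/4$. On the other hand, every validation input $\tilde x$ has $|\tilde x^\top x_i|\le\mu/2$ for all $i$. Therefore

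$$|g_2(\tilde x)|\le\|K_2(\tilde x,X)\|\,\|\mathbf K_2^{-1}\mathbf y\|\le\frac{\sqrt n\,\mu^2}4\cdot4\sqrt n=m^2,$$

and $\widehat{\mathcal L}_{\mathcal V}(g_2)\le1+m^2$. By Lemma 2 with $\beta=\alpha$, each network's validation loss is within $\varepsilon/4$ of that of its interpolant. For large $m$, (TVO) therefore forces $\hat\alpha=2$. ∎

### C.2 Proof of Proposition 2

We use one further published inequality.

**Fact 4 ([4, Theorem 2.1]).** Consider a class of functions with values in $[0,A]$, variances at most $V$, and Rademacher complexity $\mathfrak R$ on $N$ i.i.d. samples. For $s,\nu>0$, with probability at least $1-e^{-s}$, every population mean exceeds the corresponding sample mean by at most

$$2(1+\nu)\mathfrak R+\sqrt{\frac{2Vs}N}+A\Big(\frac13+\frac1\nu\Big)\frac sN .$$

The same holds with the two means interchanged. For a single function, $\mathfrak R=0$ and we may let $\nu\to\infty$.

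Keep the reduction $\varepsilon\ge n^{-1/2}$ and the notation $\mathcal C,s,\alpha,\beta,\hat\beta$ of Section B.3. For $\beta\in\mathcal C$ and an integer $1\le R\le\kappa$, let

$$\mathcal G_{\beta,R}=\{g=\langle\theta,\phi_\beta(\cdot)\rangle:\ \|\theta\|\le R,\ \mathcal L(g)\le4\}.$$

Its losses lie in $[0,2R]$ and have variance at most $8R$. Their Rademacher complexity is at most $R/\sqrt n$ by Fact 3. For each $\beta\in\mathcal C$ we use at most $\kappa+2$ bounds, each failing with probability at most $e^{-s}$:

1. Fact 4 on $\mathcal T$ for each class $\mathcal G_{\beta,R}$, with $\nu=\sqrt{s/R}$.
2. Given $\mathcal T$, Fact 4 for the upper tail of $\widehat{\mathcal L}_{\mathcal V}(g_\beta)$, provided that $g_\beta\in\mathcal G_{\beta,\lceil R_\beta\rceil}$.
3. Given $\mathcal T$, Fact 1 for the lower tail of the validation risk of $g_\beta$ under the loss $\min\{1,\ell\}$.

Together with Lemma 1, these hold with probability at least $1-e^{-t}-2n^{-3}$. Suppose Assumption 1. The claim about training errors follows as before.

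Use the first inequality of (B.9) for the loss $\min\{1,\ell\}$, then item 3, and then the second inequality of (B.9) for $\ell$. We obtain

$$\mathcal L^{0-1}(f^{\mathcal T}_{\hat\alpha})\le\widehat{\mathcal L}_{\mathcal V}(g_\beta)+\sqrt{\frac s{2m}}+\frac1n+\frac{3\varepsilon}4+\delta.\tag{C.1}$$

Put $R=\lceil R_\beta\rceil$. By (B.8), $R\le R_\alpha+2\le3R_\alpha$. It therefore suffices to show that

$$\mathcal L^{0-1}(f^{\mathcal T}_{\hat\alpha})\le\frac{2R}{\sqrt n}+14\sqrt{\frac{Rs}m}+\frac1n+\frac{3\varepsilon}4+\delta.\tag{C.2}$$

This is trivial unless $2R\le\sqrt n$ and $Rs\le m/100$. In that case item 1 gives

$$\mathcal L(g)-\widehat{\mathcal L}_{\mathcal T}(g)\le\frac{2R}{\sqrt n}+8\sqrt{\frac{Rs}n}<2\qquad\text{for all }g\in\mathcal G_{\beta,R}.\tag{C.3}$$

Suppose that $\mathcal L(g_\beta)>4$. Since $\mathcal L(0)=1$, some multiple $cg_\beta$ with $0<c<1$ has risk exactly 4. It belongs to $\mathcal G_{\beta,R}$ and has training risk $1-c$, contradicting (C.3).

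Hence $g_\beta\in\mathcal G_{\beta,R}$, and (C.3) bounds its risk by $2R/\sqrt n+8\sqrt{Rs/n}$. Item 2 then gives

$$\widehat{\mathcal L}_{\mathcal V}(g_\beta)\le\mathcal L(g_\beta)+4\sqrt{\frac{Rs}m}+\frac{2Rs}{3m}\le\frac{2R}{\sqrt n}+13\sqrt{\frac{Rs}m}.$$

Substituting into (C.1) proves (C.2). ∎
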